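# ON THE MINIMAL BRANCHING OF SCENARIO TREES: AUTOREGRESSIVE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

A multistage stochastic program driven by an $s$-dimensional autoregression is usually approximated on a scenario tree. We ask how many branches per node are needed to reproduce, within $\varepsilon$, the optimal value of every $T$-stage problem with deterministic constraints and a cost in $[0,1]$ that is 1-Lipschitz in the uniform norm of the path. Let $u$ be the number of eigenvalues of the autoregressive matrix outside the unit circle. For a smooth, compactly supported innovation density and no eigenvalue on the circle, the answer for small $\varepsilon$ has the exact order $\varepsilon^{-s}(1+T\varepsilon^2)^{u/4}$. A grid scheme of the type of Kaňková and Šmíd attains it. For nondegenerate Gaussian innovations, an arbitrary matrix and fixed $\varepsilon<1/2$, the answer is $T^\theta$ up to a power of $\ln T$. Here $\theta=u/4+\sum (d-1)^2/(8d)$, where $d$ runs over the sizes of the Jordan blocks on the unit circle.

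*Keywords:* multistage stochastic programming, scenario tree, autoregression, lower bound, causal coupling

*AMS Subject Classification:* 90C15, 90C59, 60B10

## 1. INTRODUCTION

Consider the sequence

$$\xi_k=A\xi_{k-1}+\eta_k,\qquad k=1,\dots,T. \tag{1}$$

Here $\xi_0\in\mathbb R^s$ is known, $A$ is a real matrix, and the $\eta_k$ are independent with a common density $f$. For any path $z=(z_1,\dots,z_T)$, put $\|z\|=\max_k|z_k|$. We call $z_k-Az_{k-1}$, with $z_0=\xi_0$, the *innovations* of $z$.

A *problem* consists of a nonempty Borel set $\mathcal D$ of sequences $x=(x_0,\dots,x_T)$ of finite-dimensional decisions and a Borel cost $g$ such that

$$0\le g\le1,\qquad |g(x,z)-g(x,z')|\le\|z-z'\|. \tag{2}$$

A *policy* is a Borel map $z\mapsto x(z)\in\mathcal D$ in which $x_k$ depends only on $z_1,\dots,z_k$. For a random path $\zeta$, let

$$\varphi(\zeta)=\inf_{\text{policies}}\mathsf E\,g(x(\zeta),\zeta),\qquad \Delta(\xi,\zeta)=\sup_{\text{problems}}|\varphi(\xi)-\varphi(\zeta)| .$$

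A *tree* is any random path with finitely many values, called scenarios. Its *branching* is the largest number of successors of a node. Among trees with $\Delta(\xi,\zeta)\le\varepsilon$, let $N(\varepsilon,T)$ be the least branching and $L(\varepsilon,T)$ the least number of scenarios. Then $L^{1/T}\le N$.

Kaňková and Šmíd [8] build a tree by replacing the law of $\eta_k$, at all stages, by one law on a rectangular grid. Their Theorem 1 bounds the error by the grid error times a constant whose dependence on the horizon is left open. We determine how far this can be improved in the class (2), by grids or by any other tree.

Let $u$ be the number of eigenvalues of $A$ of modulus greater than 1, counted with multiplicity. Put

$$\theta=\frac u4+\sum\frac{(d-1)^2}{8d}, \tag{3}$$

where the sum runs over the complex Jordan blocks of $A$ with eigenvalue of modulus 1, and $d$ is the size of the block. We use two assumptions.

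S.1 The density $f$ is bounded and $\mathsf E|\eta_1|^4<\infty$.

S.2 $f=q^4$, where $q\ge0$ is of class $C^2$, and $q$ and its first and second derivatives belong to $L^4(\mathbb R^s)$.

Nondegenerate Gaussian densities satisfy both. The results are as follows.

- Under S.1, $L^{1/T}\ge c\,\varepsilon^{-s}(1+T\varepsilon^2)^{u/4}$ for small $\varepsilon$, and $L^{1/T}\ge c_\varepsilon T^\theta$ for every $\varepsilon<1/2$ (Theorems 1 and 2).
- Under S.2, a grid of mesh $h$ has error $O(h+\sqrt T h^2)$ for every $A$ (Theorem 3). A grid with two mesh sizes attains the first lower bound if $f$ has compact support and $A$ has no eigenvalue of modulus 1 (Corollary 1).
- For Gaussian innovations and every $A$, the second lower bound is attained up to a factor $(\ln T)^{3s}$ (Theorem 4).

In the Gaussian case a random walk thus needs at most polylogarithmic branching. A Jordan block of size two at 1 (the local linear trend model) needs about $T^{1/16}$. An explosive scalar autoregression needs about $T^{1/4}$, whatever its rate of explosion.

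Below, $c$ and $C$ denote positive constants that depend only on $A$ and $f$ unless stated otherwise. The adjoint of $B$ is $B^*$, the semidefinite order is $\preceq$, and $\mathbf b_1,\mathbf b_2,\dots$ are the coordinate vectors. We write $\delta(z,z')=\min(1,\|z-z'\|)$.

## 2. PROBLEM ANALYSIS

The argument of [8] adds up one-stage errors. In the class (2), the cost-to-go is Lipschitz in the current observation with constant $1+|A|\,\|\nabla f\|_1$. That argument therefore gives the error $O(Th)$ and, for bounded innovations, the branching $O((T/\varepsilon)^s)$. The nested distance [11] applies to more general processes and costs. Pflug and Pichler [12] optimize the branching for an upper estimate of this distance, and obtain the order $(T/\varepsilon)^s$ already for non-expanding processes.

He and Yuan [6] prove lower bounds for finite approximations of diffusions on a fixed time interval, in an adapted Wasserstein distance. They use the fact that a law with few paths has few conditional laws, and Proposition 2 below is in the same spirit. However, such distances majorize the error in optimal values, so a lower bound for them does not bound $\Delta$ from below.

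Tracking the path alone does not force growth in $T$ either. For bounded innovations, rounding $\xi_k$ itself gives a tree within $\varepsilon$ of $\xi$ with branching $O(\varepsilon^{-s})$ (compare [13]). The growth found here is caused by the decisions.

Our upper bounds rest on a known comparison principle for causal couplings (see e.g. [1, 2]). We apply it with a different coupling in each direction. That this can do better than one bicausal coupling was observed, in continuous time, in [3].

**Proposition 1.** For every problem the following hold.

a. $|\varphi(\zeta)-\varphi(\zeta')|$ is at most the total variation distance between the laws of $\zeta$ and $\zeta'$.

b. Let $\omega$ be a random element independent of $\zeta$. If each $\zeta'_k$ is a Borel function of $\zeta_1,\dots,\zeta_k$ and $\omega$, then $\varphi(\zeta)\le\varphi(\zeta')+\mathsf E\,\delta(\zeta,\zeta')$.

P r o o f. For a, use the same policy under both laws. For b, let $x$ be a policy. For fixed $\omega$, $x(\zeta')$ is a policy as a function of $\zeta$. Hence $\varphi(\zeta)\le\mathsf Eg(x(\zeta'),\zeta)\le\mathsf Eg(x(\zeta'),\zeta')+\mathsf E\delta(\zeta,\zeta')$. □

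Our lower bounds use two problems that a given tree cannot distinguish. In both, $x_1,\dots,x_T\in\mathbb R^s$ and $x_0$ plays no role.

**Proposition 2.** Let $g$ be a Borel function on $(\mathbb R^s)^T\times(\mathbb R^s)^T$ that satisfies (2) and is upper semicontinuous in $x$. Suppose that a tree $\zeta$ with $L$ scenarios has $\Delta(\xi,\zeta)\le\varepsilon$. Then for every $\gamma>0$ there is a process $x$, adapted to $\xi$ and having at most $L$ paths, such that

$$\mathsf Eg(x,\xi)\le\mathsf Eg(\xi,\xi)+2\varepsilon+\gamma .$$

P r o o f. By Fatou's lemma there is a finite set $\mathcal X\subset\mathbb R^s$ such that rounding each $\xi_k$ to $\mathcal X$ has expected cost at most $\mathsf Eg(\xi,\xi)+\gamma/2$. Let $\varphi$ be the value of the problem with $\mathcal D=\mathcal X^T$.

An optimal policy for $\zeta$ uses, on the tree, a set $\mathcal D'$ of at most $L$ decision paths. Off the tree, let it continue as along a fixed scenario through the last node visited. Thus the value $\varphi'$ of the problem with feasible set $\mathcal D'$ satisfies $\varphi'(\zeta)=\varphi(\zeta)$. It follows that $\varphi'(\xi)\le\varphi(\xi)+2\varepsilon$. Take a $\gamma/2$-optimal policy for $\varphi'(\xi)$. □

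The last decision in these two problems can be minimized out. They then have the form considered in [8], with $M+1=T$ and finite constraint sets.

**Proposition 3.** Let $f$ be bounded, $W\succ0$ and $b,\gamma>0$. If a random path $x$ has at most $L$ values and $e=x-\xi$ satisfies

$$\mathsf P\Big\{\sum_{k=1}^T\langle e_k,We_k\rangle\le bT\Big\}\ge\gamma,$$

then $L^{1/T}\ge c\sqrt{\det W}$, where $c$ depends only on $f$, $b$ and $\gamma$.

P r o o f. The density of $\xi$ is at most $\|f\|_\infty^T$. On the given event, $\xi$ lies in one of $L$ fixed ellipsoids. Each has volume at most $(Cb)^{sT/2}(\det W)^{-T/2}$. □

Subtracting a deterministic path from $\xi$ and $\zeta$ does not change $\Delta$. Except in Section 4.3, we therefore assume $\xi_0=0$ and $\mathsf E\eta_k=0$.

## 3. AUXILIARY ASSERTIONS

### 3.1. Hellinger estimates

For densities with respect to a common measure, put $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. This distance does not increase when the same Markov kernel is applied to both laws. Estimates of the following type go back to [7].

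**Proposition 4.** Let $\mu_k$ be the conditional density of $y_k$ given $y_1,\dots,y_{k-1}$, and let $\nu$ be a fixed density. If $\sum_{k=1}^T\mathsf EH^2(\mu_k,\nu)\le\alpha^2$, then the law of $(y_1,\dots,y_T)$ is within $11\alpha$ of $\nu^{\otimes T}$ in total variation.

P r o o f. We may assume $\alpha\le1$. Put $t_k=1-\sqrt{\nu(y_k)/\mu_k(y_k)}$ and $\pi=\prod(1-t_k)$. Given the past, $t_k$ has mean $H^2(\mu_k,\nu)/2$ and second moment at most $H^2(\mu_k,\nu)$. Moreover,

$$(1-\pi)^+\le\Big|\sum t_k\Big|+4\sum t_k^2 .$$

This is trivial if some $t_k>1/2$, and otherwise follows from $-\ln(1-t)\le t+t^2$. The total variation distance equals $\mathsf E(1-\pi^2)^+\le2\mathsf E(1-\pi)^+\le2(\alpha+\alpha^2/2+4\alpha^2)$. □

**Proposition 5.** Let S.2 hold and let $\kappa$ be a probability measure on $\{|v|\le r\}$. Let $\kappa_z\le b\kappa$, $z\in\mathbb R^s$, be a probability kernel with $|\int v\,\kappa_z(dv)|\le m$. Then $\tilde f(z)=\int f(z+v)\kappa_z(dv)$ satisfies

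$$\|\sqrt{\tilde f}-\sqrt f\|_2\le C(m+r^2),$$

where $C$ depends only on $f$ and $b$.

P r o o f. Fix $z$ and regard $w=q(z+v)$ as a random variable under $\kappa_z$, with mean $\bar w$ and $L^4$ norm $|w|_4$. Then $\sqrt{\tilde f(z)}=|w|_4^2$, and

$$(|w|_4^2-\mathsf Ew^2)(|w|_4^2+\mathsf Ew^2)=\operatorname{Var}w^2\le|w-\bar w|_4^2\,|w+\bar w|_4^2\le16\,|w-q(z)|_4^2\,|w|_4^2 .$$

Hence $0\le\sqrt{\tilde f(z)}-\mathsf Ew^2\le16|w-q(z)|_4^2$. The $L^2(dz)$ norm of the right side is at most $16\sqrt b\,r^2\|\nabla q\|_4^2$. By Taylor's formula,

$$|\mathsf Ew^2-q^2(z)|\le m|\nabla q^2(z)|+br^2\int\!\!\int_0^1|\nabla^2q^2(z+tv)|\,dt\,\kappa(dv).$$

Both $\nabla q^2$ and $\nabla^2q^2$ belong to $L^2$ by S.2. □

### 3.2. Two matrix problems

The exponent (3) comes from the cost of steering a vector to zero in about $j$ steps.

**Proposition 6.** Let $B$ be similar to a Jordan block of size $d$ with eigenvalue $\lambda$, $|\lambda|=1$. Let $(B-\lambda I)^nv=0$, where $1\le n\le d$. For every real $j\ge1$ there are vectors $v_0=v,v_1,\dots$ such that

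$$\sum_l|v_l|^2\le Cj^{2n-1}|v|^2,\qquad\sum_l|v_{l+1}-Bv_l|^2\le Cj^{2n-1-2d}|v|^2,$$

where $C$ depends only on $B$.

P r o o f. Passing to $B/\lambda$ and $\lambda^{-l}v_l$, we may assume $\lambda=1$. Choose a basis in which $B(t_1,\dots,t_d)=(t_1+t_2,\dots,t_{d-1}+t_d,t_d)$. Let $\mathsf D$ be the forward difference operator. Then $v=(p,\mathsf Dp,\dots,\mathsf D^{d-1}p)(0)$ for a polynomial $p$ of degree less than $n$.

Fix a smooth function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put

$$\pi(t)=p(t)\chi(t/(dj)),\qquad v_l=(\pi,\mathsf D\pi,\dots,\mathsf D^{d-1}\pi)(l).$$

Then $v_0=v$ and $v_{l+1}-Bv_l=(0,\dots,0,\mathsf D^d\pi(l))$. Only $O(j)$ terms are nonzero, and $|\pi^{(i)}(t)|\le Cj^{n-1-i}|v|$ for $t\ge0$ and $0\le i\le d$. □

Part a of the next assertion serves the lower bound, and part b the upper bound.

**Proposition 7.** For every $T$ there are real $s\times s$ matrices with the following properties.

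a. $W\succ0$ and $P_0=P_0^*,P_1,P_2,\dots$ satisfy $\det W\ge cT^{2\theta}$ and

$$W\preceq A^*P_0A-P_0+CI,\qquad\sum_l|P_l|^2\le CT,\qquad\sum_l|P_l-A^*P_{l+1}|^2\le C .$$

b. $0\prec V\preceq CI$ and $K_0,K_1,\dots$ satisfy $\det V\ge cT^{-2\theta}$ and

$$AVA^*-V=K_0+K_0^*,\qquad\sum_l|K_l|^2\le C,\qquad\sum_l|K_{l+1}-AK_l|^2\le C/T .$$

P r o o f. It suffices to find complex matrices and take real parts. Indeed, $A$ is real, and taking the real part of a positive definite matrix does not decrease its determinant, by concavity of $\ln\det$.

If $A$ is replaced by $UAU^{-1}$, transform $V,K_l$ by $X\mapsto UXU^*$ and $W,P_l$ by $X\mapsto(U^*)^{-1}XU^{-1}$. Only the constants change. So we can treat one Jordan block $A$, of size $d$ and with eigenvalue $\lambda$. In each case we take $V=W^{-1}$.

*Case $|\lambda|<1$.* Take $W=I$, $P_l=0$ and $K_l=A^l(AA^*-I)/2$.

*Case $|\lambda|>1$.* The matrix $R=\sum_{l\ge1}(A^{-l})^*A^{-l}$ satisfies $A^*RA-R=I$. Take $W=\sqrt T I$ and $P_l=\sqrt T(A^*)^{-l}R$. Take $K_0=(AVA^*-V)/2$ and $K_l=0$ for $l\ge1$. Here $\det W=T^{d/2}$.

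*Case $|\lambda|=1$.* We may assume $A=\lambda(I+J)$, where $J\mathbf b_i=\mathbf b_{i+1}$ for $i<d$ and $J\mathbf b_d=0$. Put

$$j=T^{1/(2d)},\qquad w_i=j^{d-i-1/2}\quad(1\le i\le d),\qquad W=\operatorname{diag}(w_1,\dots,w_{d-1},1).$$

Then $\det W=j^{(d-1)^2/2}=T^{(d-1)^2/(4d)}$, as required.

For b, the matrix $K_0=JV(I+J^*/2)$ satisfies $AVA^*-V=K_0+K_0^*$. The nonzero columns of $JV$ are $w_i^{-1}\mathbf b_{i+1}$, $i<d$. Apply Proposition 6 to each, with $B=A$ and $n=d-i$. Since $j^{2n-1}=w_i^2$, the two sums are $O(1)$ and $O(1/T)$. Multiplying the resulting matrices on the right by $I+J^*/2$ gives $K_l$.

For a, put $p_i=8^{(d-i)^2}w_i$ and $P_0=\sum_{i<d}p_i(\mathbf b_i\mathbf b_{i+1}^*+\mathbf b_{i+1}\mathbf b_i^*)$. For $1<i<d$ we have $p_i=\frac18\sqrt{p_{i-1}p_{i+1}}$ and $p_i\le\frac18\sqrt{p_{i-1}p_i}$. For $z\in\mathbb C^d$, set $z_0=0$ and $t_i=\sqrt{p_i}\,|z_i|$. Then

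$$
\begin{aligned}
z^*(A^*P_0A-P_0)z&=2\sum_{i<d}p_i\big(|z_i|^2+\operatorname{Re}\bar z_{i-1}(z_i+z_{i+1})\big)\\
&\ge2\sum_{i<d}t_i^2-\frac14\sum_{1<i<d}t_{i-1}(t_i+t_{i+1})\ \ge\ \frac32\sum_{i<d}t_i^2-\frac12t_d^2 .
\end{aligned}
$$

As $p_d\le1$, this gives $W\preceq A^*P_0A-P_0+2I$.

The columns of $P_0$ are sums of vectors $p_i\mathbf b_i$ and $p_i\mathbf b_{i+1}$ with $i<d$. Apply Proposition 6 to each, with $B=(A^*)^{-1}$ and $n=i+1$. Since $p_i^2j^{2i+1}\le CT$, we obtain matrices $P_l$ with $\sum|P_l|^2\le CT$ and $\sum|P_{l+1}-(A^*)^{-1}P_l|^2\le C$. Multiplying these differences by $A^*$ completes the proof. □

## 4. MULTISTAGE PROBLEMS

### 4.1. Multistage analysis

We construct a quadratic statistic of the decision path that registers adapted deviations from $\xi$. Let $P_0=P_0^*,P_1,\dots$ be real matrices and put $Q=A^*P_0A-P_0$. For a path $x$ with innovations $y_1,\dots,y_T$, and with $y_k=0$ for $k\le0$, define

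$$v_k(x)=\sum_{l\ge1}P_ly_{k-l},\qquad r_k(x)=\sum_{l\ge0}(P_l-A^*P_{l+1})y_{k-l},\qquad S(x)=\sum_{k=1}^T\langle y_k,P_0y_k+2v_k(x)\rangle .$$

Under S.1, orthogonality of martingale differences gives

$$\operatorname{Var}S(\xi)\le CT\sum_l|P_l|^2,\qquad\mathsf E|v_k(\xi)|^2\le C\sum_l|P_l|^2,\qquad\mathsf E|r_k(\xi)|^2\le C\sum_l|P_l-A^*P_{l+1}|^2. \tag{4}$$

**Proposition 8.** Let S.1 hold and let $x=\xi+e$ be adapted to $\xi$, with $e_0=0$. Put

$$a_k=v_k(e)-P_0Ae_{k-1},\qquad\mathcal M=\sum_{k=1}^T\langle\eta_k,a_k\rangle,\qquad\sigma^2=\sum_{k=1}^T|a_k|^2 .$$

Then

$$S(x)-S(\xi)=\sum_{k=1}^T\langle e_k,Qe_k\rangle+2\sum_{k=1}^T\langle e_k,r_k(x)\rangle+2\mathcal M+\langle Ae_T,\,2v_{T+1}(x)-P_0Ae_T\rangle . \tag{5}$$

Moreover, for all $t,b>0$,

$$\mathsf P\{|\mathcal M|>t,\ \sigma\le b\}\le Ct^{-2}\,\mathsf E\min(\sigma^2,b^2). \tag{6}$$

P r o o f. With $D_k=e_k-Ae_{k-1}$ we have $y_k=\eta_k+D_k$. Hence

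$$S(x)-S(\xi)=\sum_k\big(2\langle\eta_k,P_0D_k+v_k(e)\rangle+\langle D_k,P_0D_k\rangle+2\langle D_k,v_k(x)\rangle\big).$$

Since $v_k(x)-A^*v_{k+1}(x)=r_k(x)-P_0y_k$, summation by parts gives

$$\sum_k\langle D_k,v_k(x)\rangle=\sum_k\langle e_k,r_k(x)-P_0\eta_k-P_0D_k\rangle+\langle Ae_T,v_{T+1}(x)\rangle .$$

Substitute this, and use $D_k-e_k=-Ae_{k-1}$ together with

$$\langle D_k,P_0D_k\rangle-2\langle e_k,P_0D_k\rangle=\langle Ae_{k-1},P_0Ae_{k-1}\rangle-\langle e_k,P_0e_k\rangle .$$

This proves (5).

For (6) we use the stopping argument of [9]. The vector $a_k$ is a function of $\eta_1,\dots,\eta_{k-1}$. Keep the $k$-th term of $\mathcal M$ only if $\sum_{i\le k}|a_i|^2\le b^2$. The new sum equals $\mathcal M$ on $\{\sigma\le b\}$, and its second moment is at most $C\,\mathsf E\min(\sigma^2,b^2)$. Apply Chebyshev's inequality. □

### 4.2. Lower bounds for all trees

**Theorem 1.** Let S.1 hold and let $A$ be arbitrary. There are $c,\varepsilon_0>0$ such that, for all $T\ge1$ and $0<\varepsilon\le\varepsilon_0$,

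$$L(\varepsilon,T)^{1/T}\ge c\,\varepsilon^{-s}(1+T\varepsilon^2)^{u/4}.$$

P r o o f. Suppose first that $u=0$ or $T\varepsilon^2\le1$. Proposition 2 with $g=\delta$ gives a process $x$ with $\mathsf E\delta(x,\xi)\le3\varepsilon$. For $\varepsilon<1/6$, it follows that $\|x-\xi\|\le6\varepsilon$ with probability at least $1/2$. Apply Proposition 3 with $W=\varepsilon^{-2}I$.

Now let $u\ge1$ and $T\varepsilon^2>1$. Choose a real $u\times s$ matrix $\Pi$ of rank $u$ such that $\Pi A=A_u\Pi$, where all eigenvalues of $A_u$ have modulus greater than 1. Put

$$R=\sum_{l\ge1}(A_u^{-l})^*A_u^{-l},\qquad P_l=T^{-1/2}\,\Pi^*(A_u^*)^{-l}R\,\Pi .$$

Then $r_k=0$, $Q=T^{-1/2}\Pi^*\Pi$ and $\sum|P_l|\le CT^{-1/2}$. By (4), $\operatorname{Var}S(\xi)\le C$. Define

$$\psi(t)=\frac1{1+\exp(\mathsf ES(\xi)-t)},\qquad g(x,z)=\tfrac12\delta(x,z)+\beta\,\psi(S(x)),$$

where $\beta\in(0,1/2]$ is fixed below. This cost satisfies (2). Let $x=\xi+e$ be given by Proposition 2 with $\gamma=\varepsilon$. Write $\delta=\delta(x,\xi)$ and $Z=\sum_k\langle e_k,Qe_k\rangle\ge0$.

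We have $|a_k|\le CT^{-1/2}\|e\|$, so $\sigma\le C\|e\|$. By (6) with $b=t$,

$$\mathsf E\min(1,|\mathcal M|)\le\int_0^1\big(\mathsf P\{\sigma>t\}+C\,\mathsf E\min(\sigma^2/t^2,1)\big)\,dt\le C\,\mathsf E\min(1,\sigma)\le C\,\mathsf E\delta .$$

If $\|e\|\le1$, the last term of (5) has modulus at most $\rho=C(|v_{T+1}(\xi)|+T^{-1/2})$. By (4), $\mathsf E\rho\le CT^{-1/2}\le C\varepsilon$. Since $0\le\psi\le1$ and $0<\psi'\le1/4$, the identity (5) gives

$$\psi(S(x))\ge\psi(S(\xi)+Z)-\min(1,|\mathcal M|)-\rho-\delta .$$

This also holds when $\|e\|>1$, because then $\delta=1$. Taking expectations,

$$3\varepsilon\ge\mathsf Eg(x,\xi)-\mathsf Eg(\xi,\xi)\ge(\tfrac12-C\beta)\,\mathsf E\delta+\beta\,\mathsf E\big[\psi(S(\xi)+Z)-\psi(S(\xi))\big]-C\varepsilon ,$$

with $C$ independent of $\beta$. Fix $\beta$ so that $C\beta\le1/4$. By the inequalities of Markov and Chebyshev, the three estimates

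$$\delta\le C\varepsilon,\qquad\psi(S(\xi)+Z)-\psi(S(\xi))\le C\varepsilon,\qquad|S(\xi)-\mathsf ES(\xi)|\le C$$

hold together with probability at least $1/2$. By the third, the increment of $\psi$ is at least $c\min(1,Z)$. For small $\varepsilon_0$, they therefore imply $\|e\|\le C\varepsilon$ and $Z\le C\varepsilon$.

Hence Proposition 3 applies with $W=\varepsilon^{-2}I+\varepsilon^{-1}\sqrt T\,\Pi^*\Pi$. The determinant of this matrix is at least $c\,\varepsilon^{-2s}(1+\varepsilon\sqrt T)^u$. □

**Theorem 2.** Let S.1 hold, let $A$ be arbitrary and let $0<\varepsilon<1/2$. There is $c_\varepsilon>0$ such that

$$L(\varepsilon,T)^{1/T}\ge c_\varepsilon T^\theta\qquad\text{for all }T\ge1 .$$

P r o o f. In this proof the constants may depend on $\varepsilon$. Put $\gamma=(1-2\varepsilon)/5$ and take $W$ and $P_l$ from Proposition 7a. Let $\mathcal O$ be the open set of paths $x$ such that

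$$|S(x)-\mathsf ES(\xi)|<bT,\qquad\sum_{k=1}^T|r_k(x)|^2<bT,\qquad\sum_{k=1}^{T+1}|v_k(x)|^2<bT^2 .$$

By (4) we can choose $b$, independent of $T$, so that $\mathsf P\{\xi\notin\mathcal O\}\le\gamma$.

Apply Proposition 2 to $g(x,z)=\max(\delta(x,z),\mathbf 1\{x\notin\mathcal O\})$. It gives an adapted process $x=\xi+e$ with $\mathsf Eg(x,\xi)\le2\varepsilon+2\gamma=1-3\gamma$. With probability at least $2\gamma$, therefore, both $x$ and $\xi$ lie in $\mathcal O$ and $\|e\|<1$.

On this event $\sigma\le CT$, because $v_k(e)=v_k(x)-v_k(\xi)$ and $|P_0|\le C\sqrt T$. By (6), after removing a set of probability at most $\gamma$, we also have $|\mathcal M|\le C'T$. On the remaining event, the left side of (5) and its last three terms are all $O(T)$. Thus $\sum\langle e_k,Qe_k\rangle\le CT$ there. Since $W\preceq Q+CI$, also $\sum\langle e_k,We_k\rangle\le CT$. Proposition 3 completes the proof. □

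**Remark 1.** Both theorems remain true if the tree is only required to be accurate for multistage linear programs in the class (2), with no bound on the number of variables. In the two finite problems of Proposition 2, take the probabilities of the decision histories as variables. The cost and the constraints become linear. The values do not change, since randomization gives no advantage.

### 4.3. Grid approximation

Fix real coordinates in which $A=\operatorname{diag}(A_+,A_-)$. Here $A_+$ is $p\times p$ with all eigenvalues of modulus at least 1, and $A_-$ has spectral radius less than 1. This change of coordinates affects only constants.

Let $G$ be the law of $\eta_1$ after its first $p$ coordinates are rounded to the nearest point of $h\mathbb Z$ and the others to the nearest point of $h'\mathbb Z$. This is the scheme (9), (10), (22) of [8], with equal cells and with the atoms at their centres.

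**Theorem 3.** Let S.2 hold and let $A$ be arbitrary. If $\zeta$ has independent innovations with law $G$, then for all $T\ge1$ and $h,h'\in(0,1]$,

$$\Delta(\xi,\zeta)\le C\big(h+h'+\sqrt T\,h^2\big).$$

P r o o f. Let $[z]$ denote the rounding of the first $p$ coordinates of $z$ only. Let $G_+$ be the law of $[\eta_1]$, and let $\zeta^+$ have independent innovations with law $G_+$. Densities of rounded vectors refer to the product of counting measure on $h\mathbb Z^p$ and Lebesgue measure on $\mathbb R^{s-p}$. Put $I_h=[-h/2,h/2]^p\times\{0\}$. If $p=0$, only Step 1 is needed.

*Step 1: $\Delta(\zeta^+,\zeta)\le Ch'$.* We obtain $\zeta$ from $\zeta^+$ by rounding the remaining coordinates of each innovation. We obtain $\zeta^+$ from $\zeta$ by sampling each innovation conditionally on its rounded value. In both cases the paths differ by at most $Ch'\sum_l|A_-^l|$. Apply Proposition 1b twice.

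*Step 2: $\varphi(\xi)\le\varphi(\zeta^+)+C(h+\sqrt Th^2)$.* We feed the rounding error back, as in predictive quantization [4]. Put $e_0=0$ and

$$y_k=[\eta_k+Ae_{k-1}],\qquad e_k=\eta_k+Ae_{k-1}-y_k\in I_h .$$

The process $\xi-e$ is adapted to $\xi$ and has innovations $y_k$. Let $m_k=\mathsf E(e_k\mid y_1,\dots,y_k)$.

Given $\eta_1,\dots,\eta_{k-1}$, the density $f_1$ of $y_k+e_k$ is a translate of $f$. For $i\le p$, integration by parts and the Cauchy–Schwarz inequality give

$$\Big|\int_{I_h}t_if_1(y+t)\,dt\Big|^2=\Big|\frac12\int_{I_h}\Big(\frac{h^2}4-t_i^2\Big)\partial_if_1(y+t)\,dt\Big|^2\le\frac{h^4}{16}\int_{y+I_h}f_1\int_{y+I_h}|\partial_i\sqrt{f_1}|^2 .$$

Divide by $\int_{y+I_h}f_1$ and integrate over $y$. This shows that $\mathsf E(e_k\mid\eta_1,\dots,\eta_{k-1},y_k)$ has second moment at most $Ch^4$. By Jensen's inequality, $\mathsf E|m_k|^2\le Ch^4$.

Given $y_1,\dots,y_{k-1}$, the vector $Ae_{k-1}$ is independent of $\eta_k$, has norm at most $Ch$ and has mean $Am_{k-1}$. By Proposition 5, followed by rounding, the conditional law of $y_k$ is within $C(|m_{k-1}|+h^2)$ of $G_+$ in the distance $H$. By Proposition 4, the laws of $\xi-e$ and $\zeta^+$ are within $C\sqrt Th^2$ in total variation. Proposition 1 gives the claim.

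*Step 3: $\varphi(\zeta^+)\le\varphi(\xi)+C(h+\sqrt Th^2)$.* Now let $y_k$ be the innovations of $\zeta^+$. We add a triangular dither (compare [5]) to the states. Let $e_0=0$, and let $e_1,e_2,\dots$ be independent of each other and of $\zeta^+$. The first $p$ coordinates of $e_k$ are independent with density $h^{-1}(1-|t|/h)^+$, and the others vanish. The innovations of $\zeta^++e$ are

$$w_k=y_k+e_k-Ae_{k-1}.$$

The density of $y_k+e_k$ is

$$\tilde f(z)=\sum_y\prod_{i\le p}\Big(1-\frac{|z_i-y_i|}h\Big)^+\,h^{-p}\int_{y+I_h}f ,$$

where $y$ runs over the rounded vectors whose last $s-p$ coordinates equal those of $z$. The product weights sum to 1 and have barycentre $z$. Proposition 5, with $\kappa$ uniform on $3I_h$, $b=3^p$ and $m=0$, gives $H(\tilde f,f)\le Ch^2$.

Next we bound $m_k=\mathsf E(e_k\mid w_1,\dots,w_k)$. Fix $i\le p$ and let $\tau$ be the $i$-th coordinate of $e_k$. Let $a(y)$ be the density of $G_+$, and put $a'(y)=a(y+h\mathbf b_i)$. At the point $y+th\mathbf b_i$, $0<t<1$, the vector $y_k+\tau\mathbf b_i$ has density $(1-t)a+ta'$ with respect to $dy\,dt$. The conditional mean of $\tau$ at this point is

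$$\frac{h\,t(1-t)(a-a')}{(1-t)a+ta'} .$$

The denominator is at least $t(1-t)(a+a')$. So the second moment of this conditional mean is at most

$$h^2\int\frac{(a-a')^2}{a+a'}\,dy\le2h^2H^2(a,a')\le2h^2H^2\big(f,f(\cdot+h\mathbf b_i)\big)\le Ch^4 .$$

The vectors $w_1,\dots,w_k$ are functions of $y_k+\tau\mathbf b_i$ and of variables independent of $(y_k,\tau)$. Jensen's inequality therefore gives $\mathsf E|m_k|^2\le Ch^4$.

Given $w_1,\dots,w_{k-1}$, the density of $w_k$ is $\tilde f*\nu$, where $\nu$ is the conditional law of $-Ae_{k-1}$. By Proposition 5,

$$H(\tilde f*\nu,f)\le H(\tilde f,f)+H(f*\nu,f)\le C(|m_{k-1}|+h^2).$$

Propositions 4 and 1 give the claim as in Step 2. The three steps together prove the theorem. □

**Corollary 1.** If

1. S.2 holds and $f$ has compact support,
2. $A$ has no eigenvalue of modulus 1,

then for all $T\ge1$ and $0<\varepsilon\le\varepsilon_0$,

$$c\,\varepsilon^{-s}(1+T\varepsilon^2)^{u/4}\le L(\varepsilon,T)^{1/T}\le N(\varepsilon,T)\le C\varepsilon^{-s}(1+T\varepsilon^2)^{u/4}.$$

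The upper bound is attained by one grid law used at every node.

P r o o f. Assumption 1 implies S.1, so Theorem 1 applies. In Theorem 3 we have $p=u$. Take $h'=c\varepsilon$ and $h=c\varepsilon(1+T\varepsilon^2)^{-1/4}$ with $c$ small. The error is then at most $\varepsilon$, and $G$ has at most $Ch^{-u}(h')^{u-s}$ atoms. □

For example, let $s=1$ and $|A|>1$ in Corollary 1. Trees with $N\to\infty$ branches can then have vanishing error exactly when $T=o(N^4)$. The stagewise estimate guarantees this only for $T=o(N)$.

### 4.4. Gaussian innovations

**Theorem 4.** Let $\eta_1$ be Gaussian with covariance $\Sigma\succ0$ and let $A$ be arbitrary. For all large $T$ there are trees with branching at most $CT^\theta(\ln T)^{3s}$ whose error $\Delta$ tends to 0 as $T\to\infty$. Consequently, for every $\varepsilon\in(0,1/2)$ and all sufficiently large $T$,

$$c_\varepsilon T^\theta\le L(\varepsilon,T)^{1/T}\le N(\varepsilon,T)\le CT^\theta(\ln T)^{3s}.$$

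P r o o f. The lower bound is Theorem 2. Put $\ell=\ln T$, and let $V$ and $K_l$ be the matrices of Proposition 7b multiplied by $\ell^{-2}$. All terms $o(1)$ below are uniform over problems. We repeatedly use that the maximum norm of $T$ centred Gaussian vectors with covariances $O(\ell^{-2})$ tends to 0 in probability.

*Step 1: a noisy observation.* We choose the observation noise so as to obtain a prescribed filter covariance, as in [14]. Put

$$\Gamma=\Sigma+AVA^*,\qquad R=(V^{-1}-\Gamma^{-1})^{-1}.$$

For large $T$ we have $V\preceq R\preceq2V$. Let $\tilde\xi$ follow (1), except that its first innovation has covariance $\Gamma$. Its law is within $o(1)$ of that of $\xi$ in total variation.

Let $O_k=\tilde\xi_k+n_k$, where the $n_k$ are independent $\mathcal N(0,R)$ vectors, independent of $\tilde\xi$. Let $\hat\xi_k=\mathsf E(\tilde\xi_k\mid O_1,\dots,O_k)$. At every stage of this Kalman filter the prior covariance is $\Gamma$ and the posterior covariance is $V$. Hence $\hat\xi$ has independent centred Gaussian innovations with covariance

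$$\Gamma-V=\Sigma+K_0+K_0^* .$$

Both $\|O-\tilde\xi\|$ and $\|\hat\xi-\tilde\xi\|$ tend to 0 in probability. Proposition 1b gives $\varphi(O)\le\varphi(\hat\xi)+o(1)$.

*Step 2: correction of the covariance.* Since $K_0\to0$, the implicit function theorem gives a solution $Z=I+o(1)$ of

$$Z+\tfrac12Z\Sigma^{-1}Z^*K_0^*=I .$$

Multiply this equation by $K_0$ on the left and add its transpose. With $Y=Z\Sigma^{-1}$, the result is

$$(I+K_0Y)\Sigma(I+K_0Y)^*=\Sigma+K_0+K_0^* .$$

The matrix $I+K_0Y$ is invertible for large $T$. So the innovations of $\hat\xi$ are $(I+K_0Y)\eta'_k$, where the $\eta'_k$ are independent $\mathcal N(0,\Sigma)$ vectors adapted to $\hat\xi$.

Put $e_k=\sum_{l=0}^{k-1}K_lY\eta'_{k-l}$. Its covariance is $O(\ell^{-4})$, so $\|e\|\to0$ in probability. The innovations of $\hat\xi-e$ are $\eta'_k-\mu_k$, where

$$\mu_k=\sum_{l=1}^{k-1}(K_l-AK_{l-1})Y\eta'_{k-l},\qquad\mathsf E|\mu_k|^2\le\frac{C}{\ell^4T}.$$

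These innovations generate the same filtration as the $\eta'_k$. Their conditional laws are therefore $\mathcal N(-\mu_k,\Sigma)$, which is within $C|\mu_k|$ of $\mathcal N(0,\Sigma)$ in the distance $H$. Propositions 4 and 1 give $\varphi(\hat\xi)\le\varphi(\xi)+o(1)$.

*Step 3: passage through a lattice.* We split the observation noise into a discrete and a continuous part, a device familiar from lattice sampling [10]. Let $\phi_B$ be the $\mathcal N(0,B)$ density and let $\Lambda=\ell^{-1}R^{1/2}\mathbb Z^s$.

Given $\tilde\xi$, draw $\zeta_k\in\Lambda$ independently for each $k$, giving the point $y$ a probability proportional to $\phi_{R/2}(y-\tilde\xi_k)$. Let $n'_k$ be further independent $\mathcal N(0,R/2)$ vectors. Given $\tilde\xi_k=z$, the density of $\zeta_k+n'_k$ at $w$ is

$$\frac{\sum_{y\in\Lambda}\phi_{R/2}(y-z)\phi_{R/2}(w-y)}{\sum_{y\in\Lambda}\phi_{R/2}(y-z)}=\phi_R(w-z)\,\frac{\sum_{y\in\Lambda}\phi_{R/4}\big(y-\frac{z+w}2\big)}{\sum_{y\in\Lambda}\phi_{R/2}(y-z)} .$$

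By Poisson summation, each sum in the last fraction equals $\ell^s(\det R)^{-1/2}(1+O(\exp(-c\ell^2)))$, uniformly in $z$, $w$ and $R$. Since $T\exp(-c\ell^2)\to0$, the laws of $(\tilde\xi,\zeta+n')$ and $(\tilde\xi,O)$ are within $o(1)$ in total variation.

As $\|n'\|\to0$ in probability, it follows that $\|\zeta-\tilde\xi\|\to0$ in probability. Proposition 1 now gives

$$\varphi(\xi)\le\varphi(\zeta)+o(1),\qquad\varphi(\zeta)\le\varphi(O)+o(1).$$

Together with Steps 1 and 2, this shows that $\Delta(\xi,\zeta)\to0$.

*Step 4: truncation.* With probability $1-o(1)$, all innovations of $\zeta$ have norm at most $\ell$. Conditioning on this event changes $\varphi(\zeta)$ by $o(1)$ and produces a tree. The successors of each node are points of $\Lambda$ in a ball of radius $\ell$. The cells of $\Lambda$ have diameter $o(1)$, and $\det R\ge\det V\ge c\,\ell^{-2s}T^{-2\theta}$. The branching is therefore at most

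$$C\ell^{2s}(\det R)^{-1/2}\le C\ell^{3s}T^\theta .\qquad\square$$

The upper bounds use the boundedness of the cost and the fact that the constraints do not depend on the observations, and they are not claimed beyond that class. The lower bounds hold a fortiori for every larger class. It remains open whether the exponent (3) is attained for non-Gaussian innovations when $A$ has eigenvalues of modulus 1, and what the correct logarithmic factor in Theorem 4 is.
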